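\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rnp}{\mathbb{R}^{n \times p}}
\newcommand{\Snp}{\mathcal{S}_{n,p}}
\newcommand{\zz}{^{\top}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\bd}{\mathrm{bd}\,}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

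\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\title{\LARGE \bf
Accuracy Thresholds for Decentralized Optimization over the Stiefel Manifold
with Non-convex Non-smooth Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothing methods for decentralized optimization over the Stiefel manifold
in $\Rnp$ call a point stationary when $d$ agents, each supplying one
subgradient taken near that point, can make the projected sum small.
We study the cost of this guarantee when the private regularizers are
Lipschitz continuous but not convex.
Let $\Lambda_m$ be the Euclidean norm of the $m$ largest Lipschitz constants.
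A randomized smoothing algorithm reaches the accuracy $(1+\gamma)\Lambda_m$
with $\exp(\tilde{\cO}(np/m))$ queries, up to polynomial factors,
and with a dimension-free number of communication rounds.
Conversely, every randomized algorithm needs $\exp(\Omega(np/m))$ queries
to reach $(1-\gamma)\Lambda_m$, provided that $\gamma$ is fixed,
the subgradients are taken within distance $\gamma/100$,
and $n$ is large compared with $p + m\log m$.
Every accuracy above $\Lambda_d$ has a dimension-free cost.
For an average of $d$ functions that are $L$-Lipschitz, and in the same regime,
the complexity of accuracy $\epsilon$ therefore changes from dimension-free to
exponential exactly at $\epsilon = L/\sqrt{d}$.
Below this threshold, the exponent is $np\min\{1, L^2/(d\epsilon)^2\}$
up to a logarithmic factor.
\end{abstract}

\section{INTRODUCTION}

We consider $d$ agents on a connected undirected network who jointly solve
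\begin{equation}\label{opt:main}
	\min_{X \in \Snp} \; F(X) := \sum_{i=1}^d \left(f_i(X) + g_i(X)\right),
	\qquad \Snp := \{X \in \Rnp \mid X\zz X = I_p\}.
\end{equation}
Only agent $i \in [d] := \{1,\dotsc,d\}$ has access to the smooth loss $f_i$
and the non-smooth regularizer $g_i$, and messages travel only along edges.
The following assumption is in force throughout. It involves no convexity.

\begin{assumption}\label{asp:objective}
	There are known constants $L_1 \geq \dotsb \geq L_d \geq 0$
	and $K > 0$, with $K \geq d L_1$, such that the following hold.
	\begin{enumerate}
		\item Each $f_i: \Rnp \to \bR$ is differentiable. The gradient of
		$f := \sum_i f_i$ is $K$-Lipschitz continuous and has norm at most $K$ on $\Snp$.
		\item Each $g_i: \Rnp \to \bR$ is $L_i$-Lipschitz continuous.
	\end{enumerate}
\end{assumption}

The agents share a point $X^{(0)} \in \Snp$ and a bound
$\Delta \geq F(X^{(0)}) - \min_{\Snp} F$.
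Our results are expressed through the numbers
\begin{equation*}
	\Lambda_m := \left(L_1^2 + \dotsb + L_m^2\right)^{1/2}, \qquad m = 0, 1, \dotsc, d.
\end{equation*}

Wang and Liu \cite{WangLiu} solve \eqref{opt:main} for convex $g_i$,
a case that includes sparse PCA.
Other applications lie outside it, among them ReLU networks with orthogonal weights,
capped $\ell_1$ penalties and truncated robust losses.
The stationarity condition of \cite{WangLiu} has a special feature.
Every agent contributes a single subgradient, but may take it at its own nearby point.
We ask which accuracy can be reached in this sense without convexity, and at what cost.

\subsection{Related Works}

The method THANOS \cite{WangLiu} replaces each convex regularizer by its Moreau envelope.
Later proximal methods \cite{WangBaoLiu,Xiong} treat a convex regularizer
common to all agents, and the subgradient method of \cite{DRSM}
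treats weakly convex local functions.
None of these guarantees covers general Lipschitz regularizers.

For a single Lipschitz function on a Euclidean space, two extremes are understood.
Kornowski and Shamir \cite{KS} show that approaching a point with a small subgradient
takes exponentially many queries in the dimension,
when the accuracy is a sufficiently small fraction of the Lipschitz constant.
If convex combinations of nearby subgradients are allowed,
as proposed by Goldstein \cite{Goldstein},
then randomized dimension-free algorithms exist \cite{Zhang,Davis,Tian}.
Their rate is optimal among zero-respecting methods \cite{Kornowski}.
Goldstein's notion has also been studied on networks \cite{ChenLuo,Wan}
and on manifolds \cite{Sahinoglu}.

The condition of \cite{WangLiu} allows no convex combinations.
However, a sum of many sets is nearly convex by the Shapley--Folkman lemma
\cite{Starr,Cassels}. As we show, this lemma turns a Goldstein guarantee
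into any accuracy above $\Lambda_{\min\{d,np\}}$.
That argument says nothing about smaller accuracies.

\subsection{Contributions}

We bound the complexity of \eqref{opt:main} from both sides
for every profile $L_1, \dotsc, L_d$.
\begin{enumerate}
	\item For $0 \leq m \leq d$ and $0 < \kappa \leq K$,
	the accuracy $\Lambda_m + \kappa$ is reached with high probability using
	$(16dK/\kappa)^{\cO(np/(m+1))}$ queries, up to polynomial factors.
	The number of communication rounds depends on neither $np$ nor $m$
	(Theorem \ref{thm:upper}).
	\item Every accuracy above $\Lambda_d$ is reached with a dimension-free
	expected number of queries (Theorem \ref{thm:free}).
	\item For fixed $\gamma \in (0,1)$, the accuracy $(1-\gamma)\Lambda_m$
	requires $\exp(\Omega(np/m))$ queries, even from centralized randomized algorithms.
	This holds when the subgradients are taken within distance $\gamma/100$,
	$n \gtrsim p+m$ and $np \gtrsim m\log (2m)$ (Theorem \ref{thm:lower}).
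\end{enumerate}
Corollary \ref{cor:equal} specializes these bounds to equal constants.
Convex regularizers with computable proximal operators
do not contribute to $\Lambda_m$ at all.

The main step is Proposition \ref{prop:key}.
If each agent has failed to improve its own point by a sufficiently long random walk,
then the agents need far less convexification
than the Shapley--Folkman lemma would require.
The second result, in contrast, combines known techniques.
For the third, placing the instance of \cite{KS} on $m$ disjoint coordinate blocks
already suggests the exponent, at a small multiple of $\Lambda_m$ in Euclidean space.
Our construction supplies the exact constant and works on the manifold.

\subsection{Notations}

We set $N := np$ and identify $\Rnp$ with $\bR^N$.
The Euclidean or Frobenius norm is $\norm{\cdot}$, its closed unit ball is $\bB$,
and the spectral norm is $\norm{\cdot}_2$.
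We write $\sym(B) := (B+B\zz)/2$ and $\proj_X(V) := V - X\sym(X\zz V)$.
This linear map is non-expansive if $\norm{X}_2^2 \leq 2$,
and it is the orthogonal projection onto the tangent space if $X \in \Snp$.
A nearest point of $\Snp$ to $Y$ is denoted by $\cP(Y)$.
The symbol $\partial$ stands for the Clarke subdifferential.
We use its sum, maximum and chain rules, all as inclusions,
and Lebourg's mean value theorem \cite[Section 2.3]{Clarke}.

\section{PRELIMINARIES}

\subsection{Stationarity Condition}

Fix $\delta \in (0,1]$, and let
$\cG_i(X) := \bigcup_{\norm{Y-X} \leq \delta} \partial g_i(Y)$.
This set is not convex in general.

\begin{definition}\label{def:stationary}
	A point $X$ is $(\delta,\epsilon)$-stationary for \eqref{opt:main} if
	$\norm{X\zz X - I_p} \leq \delta$ and there are $V_i \in \cG_i(X)$ with
	\begin{equation*}
		\Big\|\proj_X\Big(\nabla f(X) + \sum_{i=1}^d V_i\Big)\Big\| \leq \epsilon.
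	\end{equation*}
\end{definition}

For $\delta = \epsilon$, this is Definition 3 of \cite{WangLiu}.
As in that paper, an algorithm has to output only $X$.
Our algorithms return points that lie exactly on $\Snp$.

Convex regularizers can be removed as in \cite[Lemma 3]{WangLiu}.
If $g_i$ is convex and $L_i > 0$, its Moreau envelope with parameter $\delta/L_i$
has an $(L_i/\delta)$-Lipschitz gradient, and this gradient belongs to $\cG_i(X)$.
We may thus add the envelope to $f_i$, replace $g_i$ and $L_i$ by zero,
and enlarge $K$ and $\Delta$ accordingly.

If $D$ is tangent at $X \in \Snp$, then $(X+D)\zz(X+D) = I_p + D\zz D$.
Applying $\sqrt{1+x^2} - 1 \leq x^2/2$ to the singular values of $D$ gives
\begin{equation}\label{eq:retraction}
	\norm{\cP(X+D) - X - D} \leq \min\{\norm{D}^2/2, \norm{D}\}.
\end{equation}

\subsection{Oracles and Communication}

In our algorithms, a query returns the values of $f_i$ and $g_i$ at a point,
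and their gradients where these exist.
The agents communicate through \emph{global sums}.
Along a breadth-first spanning tree, one global sum takes a number of rounds
at most twice the diameter of the network.

The lower bound holds in a stronger model.
There is a single processor with unlimited computation,
and a query at $Y \in \Rnp$ returns the germs of all local functions at $Y$.
This covers every local oracle in the sense of \cite{KS}.

\subsection{Rounding}

The next lemma is a weighted form of the argument of Cassels \cite{Cassels}.

\begin{lemma}\label{le:round}
	Let $V_i \in \cG_i(X)$, $U_i \in \conv \cG_i(X)$ and $\theta_i \in [0,1]$.
	If $\sum_i \min\{1, 4\theta_i\} \leq m$ for an integer $m \leq d$,
	then there are $\hat V_i \in \cG_i(X)$ with
	\begin{equation*}
		\Big\|\sum_{i} \hat V_i - \sum_{i} \left((1-\theta_i)V_i + \theta_i U_i\right)\Big\|
		\leq \Lambda_m.
	\end{equation*}
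\end{lemma}

\begin{proof}
	Independently for each $i$, let $\hat V_i = V_i$ with probability $1-\theta_i$.
	Otherwise, draw $\hat V_i$ from a distribution on $\cG_i(X)$ with mean $U_i$.
	The variance of $\hat V_i$ is at most $\bE\|\hat V_i\|^2 \leq L_i^2$,
	and also at most $\bE\|\hat V_i - V_i\|^2 \leq 4\theta_i L_i^2$.
	Hence the variance of the sum is at most
	$\sum_i \min\{1,4\theta_i\}L_i^2 \leq \Lambda_m^2$,
	and some realization satisfies the claim.
\end{proof}

\section{SMOOTHING BY LOCAL SEARCH}

\subsection{Smoothed Problem}

Replacing each $g_i$ by its Moreau envelope with parameter $\sigma$
amounts to minimizing
\begin{equation*}
	\Psi(X, Z_1, \dotsc, Z_d) := f(X) + \sum_{i=1}^d q_i(Z_i; X),
	\qquad q_i(Z;X) := g_i(Z) + \frac{1}{2\sigma}\norm{Z-X}^2,
\end{equation*}
over $X \in \Snp$ and $Z_i \in \Rnp$.
Without convexity, minimizing $q_i$ is a global optimization problem.
We let each agent search locally instead, with an effort controlled by an integer $m$.

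\begin{condition}\label{cond:parameter}
	Given an integer $m \in [0,d]$, a slack $\kappa \in (0,K]$
	and a failure probability $\zeta \in (0,1)$, set
	\begin{equation*}
		\sigma = \frac{d\delta}{4K}, \quad
		\alpha = \frac{\delta}{24K}, \quad
		\eta = \frac{\kappa}{4d}, \quad
		\ell = \frac{4K}{d}, \quad
		\rho = \frac{\ell}{\eta} = \frac{16K}{\kappa}, \quad
		r = \frac{\eta\sigma}{4},
	\end{equation*}
	\begin{equation*}
		R = 1 + \frac{24K^2}{\kappa^2} + \frac{192K\Delta}{\delta\kappa^2}, \qquad
		I = \lceil \log_2(d\rho^2R/\zeta) \rceil.
	\end{equation*}
	If $m \geq 8$, set in addition
	\begin{equation*}
		\mu = \lfloor m/8 \rfloor, \quad
		k = \frac{20N}{\mu}\log(d\rho) + 20\log(Nd\rho), \quad
		\tau = \frac{\eta r}{40\mu k}, \quad
		h = \frac{\tau}{d\ell\sqrt{N}}, \quad
		J = \lceil e^{7k} \rceil.
	\end{equation*}
\end{condition}

Note that $r \leq \delta/64$ and $\rho \geq 16$. For $m \geq 8$ we have $k > 55$ and
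\begin{equation}\label{eq:sizes}
	Nd \leq e^{k/20}, \qquad (d\rho)^N \leq e^{\mu k/20}, \qquad
	\frac{Nr}{h} = 40\mu k d\rho N^{3/2} \leq 3k e^{k/10} \leq e^{k/4}.
\end{equation}

\subsection{Algorithm Development}

Given $X$ and its current center $Z_i$, agent $i$ forms
\begin{equation}\label{eq:model}
	P_i := \frac{X - Z_i}{\sigma}, \qquad
	\phi_i(Y) := g_i(Y) - \langle P_i, Y\rangle + \eta\norm{Y - Z_i}.
\end{equation}
A \emph{trial} at $Z_i$ succeeds if it finds a point $Z'$ with
\begin{equation}\label{eq:success}
	r \leq \norm{Z' - Z_i} \leq 5r/4, \qquad \phi_i(Z') \leq \phi_i(Z_i) + \eta r/2.
\end{equation}

For $m \geq 8$, a trial is a Metropolis walk on the lattice $Z_i + h\bZ^N$
with weights $\pi_i(z) := e^{-\phi_i(z)/\tau}$.
It starts at a uniformly random lattice point of $Z_i + \frac{r}{4\rho}\bB$.
At each step it rests with probability $1/2$.
Otherwise it picks one of the $2N$ neighbors $z'$ of its position $z$ uniformly,
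and moves there with probability $\min\{1, \pi_i(z')/\pi_i(z)\}$.
It stops after $J$ steps, or as soon as its distance from $Z_i$ is at least $r$.
The final position is tested against \eqref{eq:success}.

For $m < 8$, a trial tests all points of an $r/(4\rho)$-net
of the sphere $\norm{Y - Z_i} = r$. Such a net needs at most $(1+8\rho)^N$ points.

Algorithm \ref{alg:main} alternates these trials with gradient steps in $X$.
The matrix $P_i$ takes the place of the gradient of the Moreau envelope.

\begin{algorithm}[ht!]
	\caption{Decentralized smoothing by local search.}
	\label{alg:main}
	\KwIn{$X^{(0)} \in \Snp$ and the parameters in Condition \ref{cond:parameter}.}
	Set $X := X^{(0)}$, and $Z_i := X^{(0)}$ for $i \in [d]$.

	\While{true}{
		\For{all $i \in [d]$ in parallel}{
			If $q_i(Z_i;X) > g_i(X)$, reset $Z_i := X$.

			Run trials until $I$ consecutive ones fail.
			After each success, set $Z_i := Z'$ and update \eqref{eq:model}.
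		}
		Compute $G := \proj_X\big(\sum_i (\nabla f_i(X) + P_i)\big)$ by one global sum.

		If $\norm{G} \leq \kappa/2$, stop. Otherwise set $X := \cP(X - \alpha G)$.
	}
	\KwOut{$X$.}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}

We first bound the running time. We then show that failed trials reveal sets
that are hard to leave, and that such sets imply stationarity.

\subsection{Termination}

\begin{lemma}\label{le:stop}
	Algorithm \ref{alg:main} stops within $R$ iterations.
	In each iteration, an agent runs trials at no more than $\rho^2$ centers.
	At each of them, $\norm{Z_i - X} \leq \delta/2$ and $\phi_i$ is $\ell$-Lipschitz.
\end{lemma}

\begin{proof}
	By \eqref{eq:model} and \eqref{eq:success}, a successful trial gives
	\begin{align*}
		q_i(Z';X) - q_i(Z_i;X)
		&= \phi_i(Z') - \phi_i(Z_i) - \eta\norm{Z'-Z_i} + \frac{\norm{Z'-Z_i}^2}{2\sigma} \\
		&\leq -\frac{\eta r}{2} + \frac{r^2}{\sigma} = -\frac{\sigma\eta^2}{16}.
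	\end{align*}
	From the reset onward, we therefore have
	$g_i(X) - \sigma L_i^2/2 \leq q_i(Z_i;X) \leq g_i(X)$,
	where the first inequality follows from Lipschitz continuity.
	This allows at most $1 + 8L_i^2/\eta^2 \leq \rho^2$ centers.
	The second inequality gives $\norm{Z_i - X} \leq 2\sigma L_i \leq \delta/2$.
	Hence $\norm{P_i} \leq 2K/d$, and $\phi_i$ is $\ell$-Lipschitz.

	The gradient of $\Psi$ in $X$ is $(5K/\delta)$-Lipschitz.
	At the current point it equals $\nabla f(X) + \sum_i P_i$, whose norm is at most $3K$.
	By \eqref{eq:retraction}, an update of $X$ changes $\Psi$ by at most
	\begin{equation*}
		\Big(-\alpha + \frac{3K\alpha^2}{2} + \frac{10K\alpha^2}{\delta}\Big)\norm{G}^2
		\leq -\frac{\alpha}{2}\norm{G}^2 \leq -\frac{\delta\kappa^2}{192K}.
	\end{equation*}
	No other step increases $\Psi$. Initially $\Psi = F(X^{(0)})$,
	and at all times $\Psi \geq F(X) - \sum_i \sigma L_i^2/2 \geq F(X) - \delta K/8$.
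	The bound $R$ follows.
\end{proof}

\subsection{Traps}

In this subsection $m \geq 8$, and each $\phi_i$ is $\ell$-Lipschitz.
For a set $\cA$ of lattice points, $\bd \cA$ denotes
the points of $\cA$ that have a neighbor outside $\cA$.

\begin{definition}
	A trap of agent $i$ is a non-empty subset $\cA$ of
	$\cB_i := \{z \in Z_i + h\bZ^N \mid \norm{z - Z_i} < r\}$
	such that $\pi_i(\bd \cA) \leq e^{-3k}\pi_i(\cA)$.
\end{definition}

Relating exit times to conductance is a known idea in non-convex optimization,
see \cite{ZLC}. We use the Cheeger inequality for killed chains \cite{LawlerSokal}.
Let a transition kernel $\Pi$ be reversible with respect to $\pi$,
and let $\cB$ be a finite set. Suppose that
$\sum_{z \in \cA, z' \notin \cA}\pi(z)\Pi(z,z') \geq \Phi\,\pi(\cA)$
for all $\cA \subseteq \cB$.
Then all eigenvalues of the restriction of $\Pi$ to $\cB$ are at most $1 - \Phi^2/2$.

\begin{lemma}\label{le:walk}
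	If agent $i$ has no trap, a trial succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
	We omit the index $i$. Since $\ell h \leq \tau$, the walk moves to any given neighbor
	with probability at least $1/(4eN)$.
	The Cheeger inequality thus applies with $\Phi = e^{-3k}/(4eN)$,
	and \eqref{eq:sizes} gives $J\Phi^2/2 \geq e^{k/2}$.
	The restricted kernel has no negative eigenvalue,
	because the walk rests with probability at least $1/2$.
	By the Cauchy--Schwarz inequality, a walk from $z$ stays in $\cB$ for $J$ steps
	with probability at most $(\pi(\cB)/\pi(z))^{1/2}e^{-J\Phi^2/2}$. Since
	\begin{equation*}
		\log(\pi(\cB)/\pi(z)) \leq N\log(3r/h) + 2\ell r/\tau \leq 5e^{k/4},
	\end{equation*}
	this probability is at most $1/4$.

	Let $n_0$ and $n_1$ count the lattice points within distance
	$r/(4\rho)$ and $r+h$ of $Z$, respectively.
	As $h\sqrt{N} \leq r/(4\rho)$, a comparison of volumes gives
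	$n_1/n_0 \leq (16\rho)^N \leq e^{\mu k/10}$.
	The initial law is bounded pointwise by $n_0^{-1}e^{(\phi(Z) + \eta r/4)/\tau}\pi$.
	The law of the unstopped walk obeys this bound at every step, since $\pi$ is invariant.
	Therefore the probability of leaving $\cB$ at a point
	where $\phi > \phi(Z) + \eta r/2$ is at most
	\begin{equation*}
		J\,\frac{n_1}{n_0}\,e^{-\eta r/(4\tau)} \leq 2e^{7k + \mu k/10 - 10\mu k} \leq \frac14.
	\end{equation*}
	In all remaining cases the final position satisfies \eqref{eq:success}.
\end{proof}

A trap may have narrow exits along which $\phi_i$ keeps decreasing,
so it does not by itself give a small subgradient.
We draw one point from the trap of each agent and move all of them by a common shift.
Each agent is unlikely to meet an exit,
and the shift has only $N$ degrees of freedom.
We will see that no relevant shift takes $\mu$ agents out of their traps at once.
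Let $\cH_i := \bigcup_{\norm{Y - Z_i} \leq 2r}\partial\phi_i(Y)$, which is a compact set.

\begin{proposition}\label{prop:key}
	Suppose that every agent has a trap.
	Then there are $V_i \in \cH_i$, $U_i \in \conv \cH_i$ and $\theta_i \in [0,1]$ such that
	\begin{equation}\label{eq:key}
		\sum_{i=1}^d \theta_i \leq \frac{m}{4}, \qquad
		\Big\|\sum_{i=1}^d \left((1-\theta_i)V_i + \theta_i U_i\right)\Big\| \leq \eta.
	\end{equation}
\end{proposition}

\begin{proof}
	Let $\cA_i$ be the traps.
	Draw $z_i \in \cA_i$ independently, with probabilities proportional to $\pi_i$, and set
	\begin{equation*}
		\xi_i(y) := \phi_i(z_i + y) - \phi_i(z_i), \qquad
		\psi_i(y) := \max_{V \in \cH_i}\langle V, y\rangle.
	\end{equation*}
	Let $\psi(y)$ be the $\mu$-th largest of $\psi_1(y), \dotsc, \psi_d(y)$.
	All these functions are $\ell$-Lipschitz. By the mean value theorem,
	\begin{equation}\label{eq:mvt}
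		\xi_i(ty) \leq t\psi_i(y) \qquad \text{for } \norm{y} \leq r,\ t \in [0,1].
	\end{equation}
	We will find a point with a small subgradient of the $d\ell$-Lipschitz function
	\begin{equation*}
		\Gamma(y) := \max_{E \subseteq [d],\ \abs{E} \leq 2\mu}
		\Big\{\sum_{i \notin E}\xi_i(y) + \sum_{i \in E}\psi_i(y)\Big\}.
	\end{equation*}

	\emph{Step 1: one agent and one shift.}
	Let $y \in h\bZ^N$ satisfy $\norm{y} \leq r$ and $\psi_i(y) \leq 9k\tau/8$.
	We claim that
	\begin{equation}\label{eq:one}
		\Pr[z_i + y \notin \cA_i] \leq e^{-k}, \qquad
		\bE\big[e^{-\xi_i(y)/\tau}\,\mathbf{1}\{z_i + y \in \cA_i\}\big] \leq 1, \qquad
		\psi_i(y) \geq -\tau.
	\end{equation}
	Round the coordinates of $ty$ toward zero to multiples of $h$ as $t$ runs through $[0,1]$,
	and perform simultaneous jumps one at a time.
	This gives a lattice path $y_0 = 0, y_1, \dotsc$ to $y$
	with at most $\sqrt{N}r/h \leq e^{k/4}$ steps.
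	It stays within distance $h\sqrt{N} \leq \tau/\ell$ of the segment $[0,y]$.
	By \eqref{eq:mvt}, $\pi_i(z) \leq e^{9k/8+1}\pi_i(z+y_j)$ for all $z \in \cA_i$ and all $j$.
	If $z_i + y \notin \cA_i$, then $z_i + y_j \in \bd \cA_i$ for some $j$ before the last. Hence
	\begin{equation*}
		\Pr[z_i + y \notin \cA_i]
		\leq e^{k/4}\,e^{9k/8+1}\,\frac{\pi_i(\bd \cA_i)}{\pi_i(\cA_i)} \leq e^{-k}.
	\end{equation*}
	The expectation in \eqref{eq:one} equals
	$\pi_i(\cA_i \cap (\cA_i + y))/\pi_i(\cA_i) \leq 1$.
	By \eqref{eq:mvt} it is also at least $(1-e^{-k})e^{-\psi_i(y)/\tau}$,
	which proves the third inequality.

	\emph{Step 2: all agents and all shifts in a net.}
	Put $\varsigma := \mu k\tau/(8d\ell) = r/(320d\rho)$.
	Let $\cN$ be a maximal $(\varsigma/2)$-separated subset of $h\bZ^N \cap r\bB$.
	Since $h\sqrt{N} \leq \varsigma/2$, every point of $r\bB$ is within $\varsigma$ of $\cN$.
	Moreover,
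	\begin{equation*}
		\abs{\cN} \leq (1 + 1280d\rho)^N \leq (d\rho)^{4N} \leq e^{\mu k/5}.
	\end{equation*}
	Fix $y \in \cN$ with $\psi(y) \leq 9k\tau/8$.
	Let $E_1$ consist of $\mu$ indices with the largest values $\psi_i(y)$.
	This set is not random.
	Step 1 applies to every $i \notin E_1$, and also to an index attaining $\psi(y)$,
	so $\psi(y) \geq -\tau$.
	Let $E_2 := \{i \notin E_1 \mid z_i + y \notin \cA_i\}$
	and $\Sigma := \sum_{i \notin E_1 \cup E_2}\xi_i(y)$.
	Independence and \eqref{eq:one} give
	\begin{equation*}
		\Pr[\abs{E_2} \geq \mu] \leq (de^{-k})^\mu \leq e^{-\mu k/2}, \qquad
		\bE e^{-\Sigma/\tau} \leq (1+e^{-k})^d \leq 2.
	\end{equation*}
	Thus $\abs{E_2} < \mu$ and $\Sigma \geq -\mu k\tau/2$,
	except with probability $3e^{-\mu k/2}$.
	As $3\abs{\cN}e^{-\mu k/2} < 1$, we can fix $z_1, \dotsc, z_d$
	such that both properties hold for all these $y$.
	Taking $E = E_1 \cup E_2$ yields
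	\begin{equation}\label{eq:net}
		\Gamma(y) \geq \mu\left(\psi(y) - \tau - k\tau/2\right)
		\qquad \text{for all } y \in \cN \text{ with } \psi(y) \leq 9k\tau/8.
	\end{equation}

	\emph{Step 3: an interior minimizer.}
	Consider the compact set $\cD := \{y \mid \norm{y} \leq r,\ \psi(y) \leq k\tau\}$.
	For $y \in \cD$, choose $y' \in \cN$ within distance $\varsigma$.
	Then $\abs{\psi(y') - \psi(y)} \leq k\tau/8$
	and $\abs{\Gamma(y') - \Gamma(y)} \leq \mu k\tau/8$. By \eqref{eq:net},
	\begin{equation*}
		\Gamma(y) \geq \mu\left(\psi(y') - \tau - 5k\tau/8\right).
	\end{equation*}
	If $\psi(y) = k\tau$, this gives $\Gamma(y) \geq \mu\tau(k/4 - 1) > 0$.
	If $\norm{y} = r$, we use $\psi(y') \geq -\tau$
	to get $\Gamma(y) > -\mu k\tau > -\eta r$.
	In both cases $\Gamma(y) + \eta\norm{y} > 0$, while $0 \in \cD$ and $\Gamma(0) = 0$.
	Hence $\Gamma + \eta\norm{\cdot}$ attains its minimum over $\cD$ at an interior point $y^*$,
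	and $\partial\Gamma(y^*)$ contains an element of norm at most $\eta$.

	By the maximum and sum rules, this element is a convex combination,
	with weights $w_E$, of elements of the sets
	\begin{equation*}
		\sum_{i \notin E}\partial\phi_i(z_i + y^*) + \sum_{i \in E}\conv \cH_i,
		\qquad \abs{E} \leq 2\mu.
	\end{equation*}
	Put $\theta_i := \sum_{E \ni i}w_E$, so that $\sum_i\theta_i \leq 2\mu \leq m/4$.
	The set $\partial\phi_i(z_i + y^*)$ is convex and contained in $\cH_i$.
	Collecting the terms of each agent therefore gives \eqref{eq:key}.
\end{proof}

\subsection{Complexity Bounds}

\begin{theorem}\label{thm:upper}
	Suppose Assumption \ref{asp:objective} and Condition \ref{cond:parameter} hold.
	With probability at least $1-\zeta$, Algorithm \ref{alg:main} returns a
	$(\delta, \Lambda_m + \kappa)$-stationary point of \eqref{opt:main}.
	It uses at most $R = \cO(K(\Delta + K\delta)/(\delta\kappa^2))$ global sums.
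	For an absolute constant $C$, the number of queries per agent is at most
	\begin{equation*}
		R\log(2R/\zeta)\left(\frac{16NdK}{\kappa}\right)^{C}
		\left(\frac{16dK}{\kappa}\right)^{CN/(m+1)}.
	\end{equation*}
	Only function values of the regularizers are used.
\end{theorem}

\begin{proof}
	By Lemma \ref{le:stop}, each agent runs at most $R\rho^2I$ trials.
	A trial costs $\cO(e^{7k})$ queries if $m \geq 8$,
	and $\cO((1+8\rho)^N)$ queries otherwise. This proves the cost bounds.

	Let $m \geq 8$. At a center without a trap, $I$ trials all fail
	with conditional probability at most $2^{-I}$, by Lemma \ref{le:walk}.
	There are at most $d\rho^2R$ centers in total.
	With probability at least $1-\zeta$, every agent thus has a trap at termination,
	and \eqref{eq:key} holds.

	Let $m < 8$. A failed trial shows that $\phi_i > \phi_i(Z_i) + \eta r/4$
	on the sphere $\norm{Y - Z_i} = r$.
	Then $\phi_i$ has a local minimizer inside this sphere,
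	and \eqref{eq:key} holds with $\theta_i = 0$ and $V_i = U_i = 0$.

	In both cases $\norm{Z_i - X} + 2r \leq \delta$,
	so $\cH_i \subseteq \cG_i(X) - P_i + \eta\bB$.
	By \eqref{eq:key}, there are $V_i' \in \cG_i(X)$ and $U_i' \in \conv\cG_i(X)$ with
	\begin{equation*}
		\Big\|\sum_i \left((1-\theta_i)V_i' + \theta_iU_i'\right) - \sum_i P_i\Big\|
		\leq (d+1)\eta \leq \kappa/2.
	\end{equation*}
	Lemma \ref{le:round} now provides $\hat V_i \in \cG_i(X)$ with
	$\|\sum_i \hat V_i - \sum_i P_i\| \leq \Lambda_m + \kappa/2$.
	Together with the stopping test $\norm{G} \leq \kappa/2$, this gives the assertion.
\end{proof}

Above $\Lambda_{\min\{d,N\}}$, the dimension can be removed from the cost.
We adapt the sampling method of \cite{Zhang,Davis} to $\Snp$ and round its certificate.

\begin{theorem}\label{thm:free}
	Suppose Assumption \ref{asp:objective} holds.
	Let $\kappa \in (0,K]$ and $r_1 := \min\{\delta/2, \kappa/(48K)\}$.
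	A randomized algorithm almost surely returns a
	$(\delta, \Lambda_{\min\{d,N\}} + \kappa)$-stationary point.
	The expected numbers of global sums and of queries per agent are
	$\cO\big((K/\kappa)^2(1 + \Delta/(\kappa r_1))\big)$.
\end{theorem}

\begin{proof}
	The algorithm runs in epochs.
	An epoch at $X \in \Snp$ starts with $S_0 = 0$
	and has up to $J_1 := \lceil(24K/\kappa)^2\rceil$ steps.
	At step $j$, let $D := -r_1S_{j-1}/\norm{S_{j-1}}$, with $D := 0$ if $S_{j-1} = 0$.
	If $F(X+D) \leq F(X) - \kappa r_1/16$, move to $\cP(X+D)$ and start a new epoch.
	Otherwise, one agent draws $t$ and $U$ uniformly from $[0,1]$
	and $\frac{\kappa r_1}{96K}\bB$, and broadcasts $Y^j := X + tD + U$.
	Almost surely all $g_i$ are differentiable at $Y^j$,
	and we set $S_j := S_{j-1} + \proj_X(\nabla F(Y^j))$.
	After step $J_1$, return $X$ if $\norm{S_{J_1}} \leq \kappa J_1/2$,
	and otherwise start a new epoch at $X$.

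	The function $F$ is $3K$-Lipschitz on $X + \bB$.
	By \eqref{eq:retraction}, each move decreases it by at least $\kappa r_1/32$.
	If step $j$ makes no move, then conditionally on the past,
	\begin{equation*}
		\bE\langle\nabla F(Y^j), D\rangle = \bE[F(X+D+U) - F(X+U)] \geq -\kappa r_1/8.
	\end{equation*}
	Let $a_j^2$ be the expectation of $\norm{S_j}^2$ times the indicator
	that the first $j$ steps make no move.
	Then $a_j^2 \leq (a_{j-1} + \kappa/8)^2 + 9K^2$,
	and induction gives $a_j \leq \kappa j/8 + 3K\sqrt{j}$.
	In particular, $a_{J_1} \leq \kappa J_1/4$.
	By Markov's inequality, an epoch moves or returns with probability at least $3/4$.
	The expected number of epochs is thus at most $\frac43(1 + 32\Delta/(\kappa r_1))$.

	At termination $\norm{Y^j - X} \leq 2r_1$ for all $j$.
	The averages $U_i := J_1^{-1}\sum_j\nabla g_i(Y^j)$ therefore lie in $\conv\cG_i(X)$, and
	$\|\proj_X(\nabla f(X) + \sum_i U_i)\| \leq \kappa/2 + 2Kr_1 \leq \kappa$.
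	By the Shapley--Folkman lemma \cite{Starr}, we can change the $U_i$
	within $\conv\cG_i(X)$, keeping their sum,
	so that $U_i \in \cG_i(X)$ for all but at most $N$ indices.
	Apply Lemma \ref{le:round} with $\theta_i = 1$ at these indices,
	and with $\theta_i = 0$ and $V_i = U_i$ elsewhere.
\end{proof}

\section{LOWER COMPLEXITY BOUND}

This section shows that the accuracy levels $\Lambda_m$ are intrinsic to the problem.
Fix $m \in [d]$ and $\gamma \in (0,1)$, and let $\beta := \gamma/100$.
Throughout the section we assume
\begin{equation}\label{eq:regime}
	L_1 > 0, \qquad \delta \leq \gamma/100, \qquad
	n \geq C_\gamma(p+m), \qquad np \geq C_\gamma m\log(2m),
\end{equation}
where $C_\gamma$ is a sufficiently large constant that depends only on $\gamma$.

\subsection{Hard Instance}

Each of the first $m$ agents receives a long sequence of random waves
with decreasing wavelengths.
At a typical point only the finest wave is visible, and its gradient has norm close to one.
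Before this gradient can become small, the function rotates slowly into the next coarser wave.
The rotation is modeled on the logarithmic spiral,
a classical example in the study of nearly isometric maps \cite{John}.

Let $p' := \max\{1, \lfloor p/m\rfloor\}$, $N' := np'$ and $s := \lceil m/p\rceil$.
Choose $\min\{m,p\}$ disjoint groups of $p'$ columns.
Assign each agent $i \in [m]$ to a group, with at most $s$ agents per group.
Then $N'/s \geq N/(2m)$, $ps \leq p+m$ and $s \leq m$. Define
\begin{equation*}
	b := \Big\lfloor\frac{\beta^2N'}{64s}\Big\rfloor, \quad
	M := e^{1/\beta}, \quad
	c_0 := \frac{\beta^2}{16M^4}, \quad
	Q := \lfloor e^{c_0b/4}\rfloor, \quad
	T := Q + m + 1,
\end{equation*}
\begin{equation*}
	\lambda_t := 3\delta(2M)^{1-t}, \qquad a_t := \frac{M\lambda_t}{\beta\sqrt{b}}.
\end{equation*}
By \eqref{eq:regime}, we have
\begin{equation}\label{eq:large}
	b \geq \frac{\beta^2N}{256m}, \qquad n \geq \frac{4ps}{\beta^2}, \qquad
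	T \leq 2e^{c_0b/4} \leq e^b, \qquad 22me^{-c_0b/2} \leq \frac{1}{10}.
\end{equation}

For each $i \in [m]$ and each \emph{level} $t \in [T]$, let $A_{it}$ be a linear map
from $\bR^b$ to the $N'$-dimensional space of matrices supported on the group of agent $i$.
Its entries are centered Gaussian with variance $1/N'$.
Let $\omega_{it}$ be uniform on $[0,2\pi)^b$.
All these variables are independent.
With $x_{it}(Y) := A_{it}^*Y/a_t + \omega_{it}$, where $A_{it}^*$ is the adjoint, set
\begin{equation*}
	u_{it}(Y) := a_t\sqrt{2/b}\,\sum_{j=1}^b\sin\big(x_{it}(Y)_j\big), \qquad
	v_{it}(Y) := \sqrt{2/b}\,\cos x_{it}(Y) \in \bR^b.
\end{equation*}
Here the cosine acts entrywise, so $\nabla u_{it} = A_{it}v_{it}$.
The functions
\begin{align*}
	\nu_t(Y) &:= \frac{1}{\sqrt{m}}\Big(\max_{j \in [m],\ \norm{c} \leq 1}\norm{Y\zz(A_{jt}c)}
	- \frac{\beta}{\sqrt{s}}\norm{Y}_2\Big), \\
	e_{it}(Y) &:= \max\Big\{\abs{u_{it}(Y)} - \lambda_{t+1},\
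	a_t\sqrt{b}\,\big(\big|\norm{v_{it}(Y)} - 1\big| - \beta\big),\ \nu_t(Y)\Big\}
\end{align*}
measure how unusual the point $Y$ is.
The term $\nu_t$ detects gradients that could be normal to the manifold.
We call $Y$ \emph{typical at level $t$} if $e_{it}(Y) \leq 0$ for all $i \in [m]$.

Let $\chi(x)$ equal $1$ for $x \leq 1$, equal $1 - \beta\log x$ for $1 \leq x \leq M$,
and equal $0$ for $x \geq M$. Starting from $w_{i0} = u_{i0} := 0$, define
\begin{equation}\label{eq:recursion}
	B_{it} := \max_{1 \leq j \leq t}e_{ij}, \qquad
	\vartheta_{it} := \frac{\pi}{2}\chi(B_{it}/\lambda_t), \qquad
	w_{it} := w_{i,t-1}\cos\vartheta_{it} + u_{it}\sin\vartheta_{it}.
\end{equation}
The instance has $f_i := 0$ for all $i$, $g_i := L_iw_{iT}/(1+13\beta)$ for $i \leq m$,
and $g_i := 0$ for $i > m$.

\subsection{Properties of the Instance}

We use the following bounds \cite[Theorem II.13]{DS}.
A standard Gaussian $a \times a'$ matrix has norm at most $\sqrt{a} + \sqrt{a'} + u$,
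except with probability $e^{-u^2/2}$.
If $a \geq a'$, its smallest singular value is at least $\sqrt{a} - \sqrt{a'} - u$,
again except with probability $e^{-u^2/2}$.

Let $\cE$ be the event that, for all choices of levels $t_i \neq t_i'$
and all $c_i, c_i' \in \bR^b$,
\begin{equation}\label{eq:isometry}
	(1-\beta)\norm{c} \leq \Big\|\sum_{i=1}^m (A_{it_i}c_i + A_{it_i'}c_i')\Big\|
	\leq (1+\beta)\norm{c}, \qquad c := (c_1, c_1', \dotsc, c_m, c_m').
\end{equation}

\begin{lemma}\label{le:typical}
	The event $\cE$ fails with probability at most $2me^{-6b}$.
	A fixed $Y \in \Rnp$ fails to be typical at a given level
	with probability at most $5me^{-c_0b}$.
\end{lemma}

\begin{proof}
	Different groups are orthogonal, so it suffices to check \eqref{eq:isometry} in each group.
	There are at most $T^{2s} \leq e^{2sb}$ choices of levels in a group.
	Each gives a Gaussian matrix with $N'$ rows and at most $2sb \leq \beta^2N'/32$ columns.
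	With $u = \beta\sqrt{N'}/2$, this matrix violates \eqref{eq:isometry}
	with probability at most $2e^{-8sb}$. The first claim follows.

	For fixed $Y$, the entries $x_j$ of $x_{it}(Y)$ are independent and uniform modulo $2\pi$.
	The first term of $e_{it}(Y)$ is positive only if
	$|\sum_j\sin x_j| > \beta b/(2\sqrt{2}M^2)$.
	Since $\norm{v_{it}}^2 - 1 = b^{-1}\sum_j\cos 2x_j$,
	the second is positive only if $|\sum_j\cos 2x_j| > \beta b$.
	By Hoeffding's inequality, each of these events has probability at most $2e^{-c_0b}$.

	Finally, choose $O \in \Snp$ whose range contains that of $Y$.
	Then $\norm{Y\zz V} \leq \norm{Y}_2\norm{O\zz V}$ for all $V$.
	The map $c \mapsto O\zz(A_{it}c)$ is a Gaussian $pp' \times b$ matrix with variance $1/N'$.
	Except with probability $e^{-b/2}$, its norm is at most
	$\sqrt{p/n} + 2\sqrt{b/N'} \leq \beta/\sqrt{s}$.
	A union bound over the agents gives the second claim.
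\end{proof}

Let $t_i(Y)$ be the largest $t \in [T]$ with $B_{it}(Y) \leq M\lambda_t$,
and let $t_i(Y) := 0$ if there is none.
Let $\cC_i$ be the convex hull of the union of $m^{-1/2}\bB \subset \Rnp$
and the images of the unit ball of $\bR^b$ under $A_{i1}, \dotsc, A_{iT}$.

\begin{lemma}\label{le:local}
	Assume $\cE$, and let $t = t_i(Y)$. If $t = 0$, then $w_{iT} = 0$ near $Y$.
	Otherwise $\big|\norm{v_{ij}(Y)} - 1\big| \leq 2\beta$ for all $j \in [t]$, and
	\begin{equation}\label{eq:subgradient}
		\partial w_{iT}(Y) \subseteq W_i + 9\beta\,\cC_i, \qquad
		W_i := \cos\vartheta_{it}\,A_{i,t-1}v_{i,t-1} + \sin\vartheta_{it}\,A_{it}v_{it}.
	\end{equation}
	Here all functions are evaluated at $Y$, and the first term of $W_i$ is absent if $t = 1$.
	Moreover, $g_i$ is $L_i$-Lipschitz and $\abs{g_i} \leq 9M\delta L_i$.
\end{lemma}

\begin{proof}
	For $j > t$, continuity gives $\vartheta_{ij} = 0$ near $Y$.
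	So $w_{iT} = w_{it}$ near $Y$, which settles the case $t = 0$.
	If $t \geq 2$, then $B_{i,t-1}(Y) \leq M\lambda_t = \lambda_{t-1}/2$,
	and hence $\vartheta_{i,t-1} = \pi/2$ near $Y$.
	For every $t \geq 1$, we thus have
	\begin{equation}\label{eq:localform}
		w_{iT} = u_{i,t-1}\cos\vartheta_{it} + u_{it}\sin\vartheta_{it} \qquad \text{near } Y.
	\end{equation}
	Write $B := B_{it}(Y) \leq M\lambda_t$.
	The inequalities $e_{ij}(Y) \leq B$ give the bound on $v_{ij}(Y)$.
	They also give $\abs{u_{i,t-1}(Y)}, \abs{u_{it}(Y)} \leq \lambda_t + B$.
	In particular, $\abs{w_{iT}(Y)} \leq \sqrt{2}(1+M)\lambda_1 \leq 9M\delta$.

	The first two terms of $e_{ij}$ are $\sqrt{2}$-Lipschitz functions of $A_{ij}^*Y$.
	On $\cE$, the third is $(2/\sqrt{m})$-Lipschitz in $Y$.
	Hence $\partial B_{it} \subseteq 2\,\cC_i$ everywhere.
	By \eqref{eq:localform} and the chain rule,
	\begin{equation*}
		\partial w_{iT}(Y) \subseteq W_i
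		+ (u_{it}\cos\vartheta_{it} - u_{i,t-1}\sin\vartheta_{it})\,\partial\vartheta_{it}(Y).
	\end{equation*}
	If $B < \lambda_t$, then $\partial\vartheta_{it}(Y) = \{0\}$.
	Otherwise $\partial\vartheta_{it}(Y) \subseteq (\pi\beta/B)\,\cC_i$,
	and its coefficient has absolute value at most $2\sqrt{2}B$.
	This proves \eqref{eq:subgradient}, because $2\sqrt{2}\pi < 9$.
	By \eqref{eq:isometry}, all subgradients of $w_{iT}$ have norm at most
	$(1+\beta)(1+11\beta) \leq 1+13\beta$. So $g_i$ is $L_i$-Lipschitz.
\end{proof}

\begin{lemma}\label{le:nonstationary}
	Assume $\cE$. If $X$ is typical at levels $1, \dotsc, m+1$,
	then $X$ is not $(\delta, (1-\gamma)\Lambda_m)$-stationary.
\end{lemma}

\begin{proof}
	We may assume $\norm{X\zz X - I_p} \leq \delta$, so that $\norm{X}_2 \leq 1+\beta$.
	For $i \in [m]$, take any $Y_i$ with $\norm{Y_i - X} \leq \delta$
	and any $V_i \in \partial w_{iT}(Y_i)$.
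	Since $B_{i1}$ is $3$-Lipschitz, $B_{i1}(Y_i) \leq 3\delta = \lambda_1$.
	Hence $t_i := t_i(Y_i) \geq 1$ and $\vartheta_{i1}(Y_i) = \pi/2$.
	Write $V_i = W_i + 9\beta E_i$ with $E_i \in \cC_i$, as in \eqref{eq:subgradient}.
	The coefficient vector of $W_i$ has norm in $[1-2\beta, 1+2\beta]$, also when $t_i = 1$.
	By \eqref{eq:isometry}, the matrix $W := \sum_{i \leq m}L_iW_i$ satisfies
	\begin{equation}\label{eq:main}
		(1-3\beta)\Lambda_m \leq \norm{W} \leq 2\Lambda_m.
	\end{equation}
	To bound $\|\sum_i L_iE_i\|$, we may assume by convexity that
	each $E_i$ lies in one of the sets that generate $\cC_i$.
	Then \eqref{eq:isometry} and the Cauchy--Schwarz inequality give
	\begin{equation}\label{eq:error}
		9\beta\Big\|\sum_{i \leq m}L_iE_i\Big\|
		\leq 9\beta\Big((1+\beta)\Lambda_m + \frac{1}{\sqrt{m}}\sum_{i \leq m}L_i\Big)
		\leq 19\beta\Lambda_m.
	\end{equation}

	It remains to show that $W$ is nearly tangent. Let $t^* := \max_i t_i$.
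	We claim that some $Y$ with $\norm{Y - X} \leq \delta$ satisfies
	$\nu_t(Y) \leq \beta/m$ for all $t \leq t^*$.
	If $t^* \leq m+1$, take $Y = X$.
	Otherwise take $Y = Y_i$ for an agent with $t_i = t^*$.
	Then $\nu_t(Y) \leq B_{it^*}(Y) \leq M\lambda_{t^*} \leq \lambda_{m+1} \leq \beta/m$.

	Since $\norm{Y}_2 \leq 2$ and $s \leq m$, the claim gives
	$\norm{Y\zz(A_{it}c)} \leq 3\beta\norm{c}/\sqrt{s}$ for all $i \in [m]$ and $t \leq t^*$.
	Therefore $\norm{Y\zz W_i} \leq 5\beta/\sqrt{s}$.
	A group has at most $s$ agents,
	and different groups contribute to different columns of $Y\zz W$.
	The Cauchy--Schwarz inequality in each group yields
	$\norm{Y\zz W} \leq 5\beta\Lambda_m$. Hence
	$\norm{X\zz W} \leq 5\beta\Lambda_m + \delta\norm{W} \leq 7\beta\Lambda_m$,
	and $\norm{W - \proj_X(W)} \leq 8\beta\Lambda_m$.
	Together with \eqref{eq:main} and \eqref{eq:error}, this gives
	\begin{equation*}
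		\Big\|\proj_X\Big(\sum_{i \leq m}\frac{L_iV_i}{1+13\beta}\Big)\Big\|
		\geq \frac{1-30\beta}{1+13\beta}\Lambda_m > (1-\gamma)\Lambda_m.
	\end{equation*}
	The remaining agents contribute zero, so the assertion follows.
\end{proof}

\subsection{Query Complexity}

We now show that an algorithm uncovers at most one level per query.
This follows the chain argument used for smooth problems in \cite{Carmon}.

\begin{theorem}\label{thm:lower}
	For every $\gamma \in (0,1)$ there are $c_\gamma, C_\gamma > 0$ with the following property.
	Let $m \in [d]$, and suppose \eqref{eq:regime} holds.
	For every randomized algorithm that makes at most $\exp(c_\gamma np/m)$ queries,
	there is an instance on which its output is $(\delta, (1-\gamma)\Lambda_m)$-stationary
	with probability at most $1/10$.
	The instance satisfies Assumption \ref{asp:objective} with $f_i = 0$ and $K = dL_1$,
	and one can take $\Delta = C_\gamma K\delta$.
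\end{theorem}

\begin{proof}
	Let $c_\gamma := c_0\beta^2/1024$.
	By \eqref{eq:large}, we may assume that the algorithm makes exactly $Q$ queries.
	We regard its output as point number $Q+1$.
	Its behavior on answers that come from no admissible instance may be defined arbitrarily.

	For $t \in [T]$, define the $t$-th truncated instance as follows.
	Start the recursion \eqref{eq:recursion} at $w_{it} := u_{it}$,
	and for $t' > t$ replace $B_{it'}$ by $\max_{t < j \leq t'}e_{ij}$.
	This instance depends only on the levels $t, \dotsc, T$.
	Suppose that $Y$ is typical at levels $1, \dotsc, t$.
	Then $B_{it} < \lambda_T$ near $Y$ for all $i \in [m]$.
	In this neighborhood $w_{it} = u_{it}$,
	and the replacement of $B_{it'}$ does not change $\vartheta_{it'}$.
	The true instance and the $t$-th truncated instance thus have the same germs at $Y$.

	Fix the random seed of the algorithm,
	and answer its $j$-th query with the $(T-j+1)$-th truncated instance.
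	In this simulated run, the $j$-th point is independent of the levels $1, \dotsc, T-j+1$.
	By Lemma \ref{le:typical} and \eqref{eq:large}, with probability at least
	\begin{equation*}
		1 - 5mT^2e^{-c_0b} - 2me^{-6b} \geq 1 - 22me^{-c_0b/2} \geq 9/10,
	\end{equation*}
	the event $\cE$ holds and, for each $j \leq Q+1$,
	the $j$-th point is typical at all these levels.
	In that case, induction on $j$ shows that the simulated run coincides with the true run.
	The output is then typical at levels $1, \dotsc, T-Q$, where $T - Q = m+1$.
	By Lemma \ref{le:nonstationary}, it is not stationary.

	Averaging over the seed, we find a realization in $\cE$
	on which the algorithm fails with probability at least $9/10$.
	Lemma \ref{le:local} gives the stated properties of this instance.
\end{proof}

We finally specialize to an average of $L$-Lipschitz regularizers, that is, $L_i = L/d$.
This is the scaling of the sparse PCA model in \cite{WangLiu}.

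\begin{corollary}\label{cor:equal}
	Suppose Assumption \ref{asp:objective} holds with $L_i = L/d$ for all $i$.
	Fix $\gamma \in (0,1/2]$, let $\epsilon > 0$,
	and put $m_\epsilon := \max\{1, (d\epsilon/L)^2\}$.
	Consider the worst-case number of queries needed to find a
	$(\delta,\epsilon)$-stationary point with probability $2/3$.
	\begin{enumerate}
		\item If $\epsilon \geq (1+\gamma)L/\sqrt{d}$,
		it has a bound that is independent of $n$ and $p$.
		\item If $\epsilon \leq (1-\gamma)L/\sqrt{d}$, it is at most
		$\exp\big(\cO(\frac{np}{m_\epsilon}\log\frac{32dK}{\epsilon})\big)$
		times a polynomial in $np$, $d$, $K/\epsilon$ and $\Delta/(K\delta)$.
		\item If $\epsilon \leq (1-\gamma)L/\sqrt{d}$, $\delta \leq \gamma/100$,
		$\Delta \geq C_\gamma'K\delta$ and
		$n \geq C_\gamma'(p + m_\epsilon\log(2m_\epsilon))$,
		it is at least $\exp(c_\gamma'np/m_\epsilon)$.
		The constants $c_\gamma', C_\gamma' > 0$ depend only on $\gamma$.
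	\end{enumerate}
\end{corollary}

\begin{proof}
	Here $\Lambda_m = L\sqrt{m}/d$.
	For the first claim, use Theorem \ref{thm:free} with $\kappa = \gamma L/\sqrt{d}$
	and Markov's inequality.
	For the second, use Theorem \ref{thm:upper} with $\kappa = \epsilon/2$ and
	$m = \lfloor(d\epsilon/(2L))^2\rfloor$, for which $m+1 \geq m_\epsilon/4$.
	For the third, use Theorem \ref{thm:lower} with
	$m = \lceil(d\epsilon/((1-\gamma)L))^2\rceil \leq \min\{d, 5m_\epsilon\}$.
\end{proof}

\section{CONCLUSIONS}

We have studied the stationarity guarantee of smoothing methods on the Stiefel manifold
for private regularizers that are only Lipschitz continuous.
Its cost is governed by the numbers $\Lambda_m$.
Accuracies slightly above $\Lambda_m$ are reached with an exponent of order $np/m$,
up to a logarithm.
In the regime \eqref{eq:regime}, accuracies slightly below $\Lambda_m$
require an exponent of this order,
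and $\Lambda_d$ is the exact limit of dimension-free methods.

Several limitations remain.
The two exponents differ by a factor of order $\log(16dK/\kappa)$
and by constants depending on $\gamma$.
The lower bound does not cover $p$ or $m$ of the order of $n$ or larger.
Algorithm \ref{alg:main} guarantees that suitable subgradients exist near its output,
but it does not compute them, and its constants are too large for practical use.

\begin{thebibliography}{99}

\bibitem{WangLiu} L. Wang and X. Liu, ``Smoothing gradient tracking for decentralized
optimization over the Stiefel manifold with non-smooth regularizers,'' arXiv:2303.15882, 2023.

\bibitem{WangBaoLiu} L. Wang, L. Bao, and X. Liu, ``A decentralized proximal gradient tracking
algorithm for composite optimization on Riemannian manifolds,'' arXiv:2401.11573, 2024.

\bibitem{Xiong} Y. Xiong, C. Ouyang, K. You, Y. Shi, and L. Wu, ``Loopless proximal Riemannian
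gradient EXTRA for distributed optimization on compact manifolds,'' arXiv:2603.08367, 2026.

\bibitem{DRSM} J. Wang, J. Hu, S. Chen, Z. Deng, and A. M.-C. So, ``Decentralized weakly convex
optimization over the Stiefel manifold,'' arXiv:2303.17779, 2023.

\bibitem{KS} G. Kornowski and O. Shamir, ``Oracle complexity in nonsmooth nonconvex
optimization,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.

\bibitem{Goldstein} A. A. Goldstein, ``Optimization of Lipschitz continuous functions,''
\emph{Math. Program.}, vol. 13, pp. 14--22, 1977.

\bibitem{Zhang} J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, and S. Sra, ``Complexity of finding
stationary points of nonsmooth nonconvex functions,'' in \emph{ICML}, 2020.

\bibitem{Davis} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, ``A gradient
sampling method with complexity guarantees for Lipschitz functions in high and low
dimensions,'' in \emph{NeurIPS}, 2022.

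\bibitem{Tian} L. Tian, K. Zhou, and A. M.-C. So, ``On the finite-time complexity and practical
computation of approximate stationarity concepts of Lipschitz functions,'' in \emph{ICML}, 2022.

\bibitem{Kornowski} G. Kornowski, ``The complexity of finding stationary points in nonsmooth
nonconvex optimization,'' arXiv:2609.17780, 2026.

\bibitem{ChenLuo} C. Chen, X. Chen, W. Gao, and L. Luo, ``Decentralized nonsmooth nonconvex
optimization with client-data sampling,'' arXiv:2601.19381, 2026.

\bibitem{Wan} Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, ``Dimension-free decentralized
nonsmooth nonconvex stochastic optimization,'' arXiv:2610.05789, 2026.

\bibitem{Sahinoglu} E. Sahinoglu, Y. Sun, and S. Shahrampour, ``Finite-time analysis of
stochastic nonconvex nonsmooth optimization on the Riemannian manifolds,''
in \emph{NeurIPS}, 2025.

\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,''
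\emph{Econometrica}, vol. 37, pp. 25--38, 1969.

\bibitem{Cassels} J. W. S. Cassels, ``Measures of the non-convexity of sets and the
Shapley--Folkman--Starr theorem,'' \emph{Math. Proc. Cambridge Philos. Soc.},
vol. 78, pp. 433--436, 1975.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{ZLC} Y. Zhang, P. Liang, and M. Charikar, ``A hitting time analysis of stochastic
gradient Langevin dynamics,'' in \emph{COLT}, 2017.

\bibitem{LawlerSokal} G. F. Lawler and A. D. Sokal, ``Bounds on the $L^2$ spectrum for Markov
chains and Markov processes: a generalization of Cheeger's inequality,''
\emph{Trans. Amer. Math. Soc.}, vol. 309, pp. 557--580, 1988.

\bibitem{John} F. John, ``Rotation and strain,'' \emph{Comm. Pure Appl. Math.},
vol. 14, pp. 391--413, 1961.

\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and
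Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1,
pp. 317--366, North-Holland, 2001.

\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding
stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.

\end{thebibliography}

\end{document}
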